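# The Price of Causality in Quantized Federated Learning over Fading Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) must choose bit widths, participating devices, and bandwidth shares without knowing the future channel. We determine what this costs relative to the best clairvoyant protocol, which knows the whole channel trace and may use any quantizer, local training rule, and asynchronous schedule. We consider $K$ devices, a smooth nonconvex objective in high dimension, local stochastic gradients within distance $G$ of the global gradient, heterogeneous computation latencies, a shared uplink, and a free downlink. The target gradient norm $\epsilon$ must be met on each realized trace, and accuracies are compared up to absolute constant factors. For $G/\sqrt K\le\epsilon\le cG$, with $c$ a small absolute constant, we first characterize the clairvoyant optimum without logarithmic slack. We then prove a prophet inequality: if the slots are i.i.d. with a known law, which may correlate the devices arbitrarily, a causal protocol needs at most 50 times the expected clairvoyant time. On arbitrary traces, causality costs a factor $\Theta(\log\log(G/\epsilon))$ in the number of descent steps. A greedy rule attains this factor, and no causal protocol avoids it. Finally, the restriction on $\epsilon$ cannot be dropped. For $\epsilon$ of order $G/K$, every causal protocol is slower by a factor $\Omega(\log\log K)$ under a fading law that is i.i.d. across both slots and devices.**

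***Index Terms*—Federated learning, adaptive quantization, online scheduling, prophet inequality, lower bounds.**

## I. Introduction

In federated learning (FL) [2], edge devices train a common model by uploading updates computed on their own data. Over a wireless network, these uploads compete for a fading channel, and the devices become ready at different times. Asynchronous aggregation [3] reduces the time spent waiting for slow devices, while quantization reduces the size of each upload. The server must therefore decide whom to hear, at what precision, and with how much bandwidth.

Li, Gao, Liang, and Chiasserini [1] formulated these decisions as one long-term optimization problem. Its offline solution requires the future channel, so they proposed an online method, AQAFL, and bounded its distance from the offline optimum. Their formulation raises a basic question: *how much training time is necessarily lost because the channel is revealed causally, and can adaptive quantization compensate for this loss?*

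### A. Related Works

Online designs for wireless FL commonly use the drift-plus-penalty method [4]. Examples include adaptive semi-asynchronous aggregation [5], AQAFL [1], and progressive gradient transmission [6]. They optimize a convergence bound for a particular update rule. In [1, Lemma 1], the optimality gap depends on a tuning weight $V$, and the permitted excess latency grows at least linearly with the number of rounds. Such guarantees do not reveal whether the loss comes from the method or from causality itself.

Another line of work establishes optimal time complexities. Shadowheart SGD [7] treats homogeneous data and dedicated links. The analysis in [8] allows arbitrary computation speeds but free communication, and [9] adds a costly downlink with random sparsifiers. These lower bounds concern zero-respecting methods. Arbitrary quantizers are treated in [10] for convex problems with a fixed bit budget per gradient. None of these works involves the online allocation of a shared channel.

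Our proofs use several existing ideas. Replacing an offline allocation by its conditional expectation is the ex-ante relaxation familiar from prophet inequalities [11]. Doubly logarithmic factors appear in the competition complexity of single-item prophet inequalities [12]. Greedy allocation against a concave objective is classical in scheduling [13] and online matching [14]. Our hard instances build on the randomly rotated chains of [15]. Spreading a hidden direction over many components, behind a gate, is used in [16] for finite-sum query complexity.

### B. Motivations and Contributions

A round that demands a fixed payload from every device must wait for the unluckiest one, and a clairvoyant scheduler can identify that device in advance. With progressive quantization, an unlucky device can instead contribute a coarse update. We show when this flexibility makes channel prediction unnecessary. The first three results below hold for $G/\sqrt K\le\epsilon\le cG$. All four concern the high-dimensional model of Section II and allow constant-factor slack in the accuracy.

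- **Clairvoyant optimum.** On every trace, one scheduling problem determines the optimal training time over all protocols (Theorem 1).
- **I.i.d. fading.** A stationary allocation rule, computed from the fading law, is within a factor 50 of the clairvoyant optimum in expectation (Theorem 2). The proof rests on a small-ball inequality for conditional expectations.
- **Arbitrary fading.** The price of causality is $\Theta(\log\log(G/\epsilon))$ (Theorems 3 and 4). The optimal rule needs neither channel statistics nor a Lyapunov weight.
- **High accuracy.** For $\epsilon$ of order $G/K$, the price is unbounded even under independent fading (Theorem 5).

Section II presents the model, and Section III characterizes the clairvoyant optimum. Section IV develops the causal protocols, Section V gives their limits, and Section VI concludes. The lower bounds are proved in the appendices.

## II. System Model

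A server and $K$ devices seek a stationary point of

$$F(w)=\frac1K\sum_{k=1}^K F_k(w),\qquad w\in\mathbb R^J,$$

starting from $w=0$. Table I lists the main notation. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

**TABLE I. Main Notations**

| Notation | Definition |
|---|---|
| $K$, $J$ | Numbers of devices and model weights |
| $L$, $\Delta$, $G$ | Smoothness, initial gap, and heterogeneity bound |
| $\mathcal R_t$ | Uplink rate region in slot $t$ |
| $\tau_k$ | Computation latency of device $k$ |
| $q_k$ | Bits per weight delivered by device $k$ in a round |
| $m$, $N$ | Accuracy parameter and number of descent steps |
| $T_i^*$ | End of the $i$-th clairvoyant round |

### A. Federated Learning

**Assumption 1 (Smoothness).** *The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Assumption 2 (Bounded Deviation).** *An evaluation by device $k$ at $w$ returns an unbiased estimate $\nabla F_k(w,\xi)$ of $\nabla F_k(w)$, using fresh randomness, and $\|\nabla F_k(w,\xi)-\nabla F(w)\|\le G$ almost surely.*

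As in [1], smoothness is required only of the global objective. Assumption 2 covers both data heterogeneity and mini-batch noise. It replaces the moment bounds of [1], and no bound on staleness is imposed.

### B. Computation and Communication

Time is divided into slots. In slot $t$, the server selects a rate vector $R_t\in\mathcal R_t$, measured in bits per weight. The region $\mathcal R_t\subset\mathbb R_+^K$ is nonempty, compact, convex, and closed under decreasing coordinates. The sequence $(\mathcal R_t)$ is called the *trace*.

The OFDMA uplink of [1] is an example. There $R_{t,k}$ is at most a constant times

$$l_kB\log_2\Big(1+\frac{h_{t,k}p_k}{l_kBN_0}\Big),\qquad \sum_k l_k\le1 .$$

Another example is a *time-division* uplink with efficiencies $e_{t,k}$, for which $R_{t,k}\le l_ke_{t,k}$ and $\sum_kl_k\le1$.

By the end of slot $t$, device $k$ has sent $\lfloor J\sum_{s\le t}R_{s,k}\rfloor$ bits. The bits within a slot are sent in a fixed order. The downlink is free, so every bit is known to all parties as soon as it is sent. Public randomness is allowed.

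At the beginning of a slot, a device may perform up to $Q\ge1$ successive evaluations. Their points may depend arbitrarily on its previous results and on the bits of earlier slots. A result from slot $t$ can influence the bits of device $k$ only from slot $t+\tau_k$ onward, where $\tau_k\ge0$ is an integer. The bits are otherwise arbitrary functions of the device's knowledge. The model thus includes local training, stale updates, error feedback, and any quantizer.

### C. Causal and Clairvoyant Protocols

A *clairvoyant* protocol knows the entire trace. A *causal* protocol knows only $\mathcal R_1,\ldots,\mathcal R_t$ in slot $t$.

A protocol *attains accuracy $\epsilon$ by slot $T$* on a trace if the server's output $\hat w$ after that slot satisfies $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ for every instance obeying Assumptions 1 and 2. The expectation is over the mini-batches and the protocol's randomness. Since the guarantee holds trace by trace, a protocol cannot rely on the fading being independent of the data.

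Except in Theorem 5, we write

$$\epsilon=\frac{Gm}{K},\qquad \sqrt K\le m\le2^{-16}K,\qquad \Delta=\frac{N\epsilon^2}{L},\tag{1}$$

with positive integers $m$ and $N$. Our protocols require $J\ge2m$. Our lower bounds at slot $T$ require

$$J\ge C\big(K+N^2\log(KNQT)\big).\tag{2}$$

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

Let $\operatorname{clip}$ denote projection onto the ball of radius $4G$, and set

$$\bar v(w)=\frac1K\sum_k\mathbb E\operatorname{clip}(\nabla F_k(w,\xi)).$$

In each round, the server forms an estimate $\hat g$ and updates $w\leftarrow w-\hat g/(8L)$.

**Lemma 1.** *Suppose that, conditionally on the past, each estimate satisfies $\|\mathbb E\hat g-\bar v(w)\|\le\beta$ and $\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\beta^2$, where $\beta\le G/2$. If $n\ge L\Delta/\beta^2$, a uniformly chosen one of the first $n$ iterates satisfies $\mathbb E\|\nabla F(\hat w)\|\le10\beta$.*

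*Proof:* Write $\mu=\mathbb E\hat g$ and $x=\|\nabla F(w)\|$. By smoothness, the expected decrease is at least $d/(8L)$, where

$$d=\langle\nabla F(w),\mu\rangle-\|\mu\|^2/16-\beta^2/16 .$$

If $x\le3G$, no clipping occurs. Hence $\bar v=\nabla F(w)$ and $d\ge x^2/2-\beta^2$.

If $x>3G$, every clipped gradient has norm at least $2G$ and cosine at least $0.9$ with $\nabla F(w)$. Thus $\langle\nabla F(w),\mu\rangle\ge1.3Gx$. Since $\|\mu\|\le4.5G$, we get $d\ge0.8Gx-\beta^2$.

In both cases $d\ge\beta x-2\beta^2$. Summing over the rounds bounds the average of $\mathbb Ex$ by $8L\Delta/(n\beta)+2\beta$. ∎

We use a progressive quantizer based on one-bit Gaussian measurements, in the spirit of [17]. Device $k$ computes one clipped stochastic gradient $v_k$. For each bit, a fresh public vector $(\zeta,\zeta_0)\sim\mathcal N(0,I_{J+1})$ is drawn, and the device sends

$$\operatorname{sign}\Big(\langle\zeta,v_k\rangle+\zeta_0\sqrt{16G^2-\|v_k\|^2}\Big).\tag{3}$$

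Multiplying this sign by $4G\sqrt{\pi/2}\,\zeta$ gives an unbiased estimate of $v_k$ with second moment $8\pi G^2J$. The server averages these estimates to obtain $\hat v_k$. The stream can be stopped at any time, so the bit width need not be chosen in advance.

Let $q_k$ be the total rate allocated to device $k$ in the round after it becomes ready. Define

$$\phi(x)=\frac1{1+mx},\qquad \Phi(q)=\sum_k\phi(q_k),\tag{4}$$

$$\mathcal S=\{k:q_k\ge1/m\},\qquad \hat g=\frac1K\sum_{k\in\mathcal S}\hat v_k.\tag{5}$$

**Lemma 2.** *Let $A=2^{12}$, and let $q$ depend only on the trace. If $\Phi(q)\le Am$, then (5) satisfies the hypothesis of Lemma 1 with $\beta=8A\epsilon$.*

*Proof:* Each device outside $\mathcal S$ contributes at least $1/2$ to $\Phi$. There are thus at most $2Am$ such devices, and the bias is at most $8AGm/K$.

A device in $\mathcal S$ sends at least $Jq_k-1\ge Jq_k/2$ bits, and $1/q_k\le2m\phi(q_k)$. Its mini-batch variance is at most $G^2$. Since $K\le m^2$, the total variance is at most

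$$\frac{G^2}{K^2}\big(32\pi Am^2+K\big)\le(8A\epsilon)^2 .$$

Finally, (1) gives $8A\epsilon\le G/2$. ∎

Consequently, any $N$ rounds that each reach $\Phi\le Am$ attain accuracy $C\epsilon$.

### B. Problem Formulation

For a round occupying slots $a,\ldots,b$, the feasible bit widths form the compact convex set

$$\mathcal Q[a,b]=\Big\{q:\ q_k=\sum_{t=a+\tau_k}^{b}R_{t,k},\ \ R_t\in\mathcal R_t\Big\}.$$

The interval $[a,b]$ is *sufficient* if $\Phi(q)\le4m$ for some $q\in\mathcal Q[a,b]$. Enlarging an interval preserves sufficiency. A clairvoyant round starting in slot $a$ solves

$$\mathbf{P1}:\quad\min\ b\quad\text{s.t.}\quad[a,b]\text{ is sufficient}.$$

Starting from slot 1, solve **P1** repeatedly, and let $T_i^*$ be the last slot of the $i$-th round. If that round never ends, set $T_i^*=\infty$.

**Theorem 1.** *Under (1), the following hold on every trace.*

*(i) A clairvoyant protocol attains accuracy $C\epsilon$ by slot $T_N^*$.*

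*(ii) If $T\le T_N^*$ and (2) holds, no protocol attains accuracy $c\epsilon$ by slot $T$.*

*Proof:* Part (i) follows from Lemmas 1 and 2. For part (ii), see Appendix B. ∎

Thus $T_N^*$ is the correct benchmark for all protocols in Section II. It remains to determine how closely a causal protocol can follow it.

## IV. Causal Device Scheduling, Bit Width, and Bandwidth Allocation

Both of our causal protocols follow Algorithm 1. They differ only in the allocation rule.

**Algorithm 1: Causal FL with Progressive Quantization**

1. Broadcast $w$ and set $q=0$. Each device starts one gradient evaluation.
2. In each slot, choose $R_t$ by rule (7) or (9). The ready devices stream the bits (3), and their rates are added to $q$.
3. As soon as $\Phi(q)\le Am$, form (5) and set $w\leftarrow w-\hat g/(8L)$.
4. Repeat for $N$ rounds, and output a uniformly chosen iterate among the first $N$.

### A. Allocation under I.I.D. Fading

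We replace the clairvoyant allocation by its conditional expectation given the current slot. This preserves the mean bit width. However, $\Phi$ is dominated by the devices that receive the fewest bits, so the lower tail must also be controlled.

**Lemma 3.** *Let $\omega_1,\ldots,\omega_n$ be i.i.d., and let $Y_1,\ldots,Y_n\ge0$ be arbitrary measurable functions of the whole sequence. Define*

$$x(\omega)=\frac1n\sum_t\mathbb E[Y_t\mid\omega_t=\omega],\qquad X=\sum_tx(\omega_t),\qquad Y=\sum_tY_t .$$

*Then, for all $u,v>0$,*

$$\Pr(Y\ge v,\ X<u)\le2\sqrt{u/v}.\tag{6}$$

*Proof:* Let $p$ be the left side, and put $Z=\sum_tx(\omega_t)\mathbf 1\{x(\omega_t)<u\}$. On the event in (6), all these indicators equal one. Hence

$$\mu:=\mathbb EZ=\sum_t\mathbb E\big[Y_t\mathbf 1\{x(\omega_t)<u\}\big]\ge vp .$$

If $\mu<2u$, then $p\le\min\{1,2u/v\}$, which suffices.

Otherwise, independence gives $\operatorname{Var}Z\le u\mu$. By Chebyshev's inequality,

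$$p\le\Pr(Z<u)\le4u/\mu,$$

and therefore $p^2\le4u/v$. ∎

Now let the regions $\mathcal R_t$ be i.i.d., with $\mathbb ET_1^*<\infty$. Let $n$ be the smallest integer for which the event

$$\mathcal E=\{[1,n]\text{ is sufficient}\}$$

has probability at least $1/2$. On $\mathcal E$, choose measurably an allocation $R_1^*,\ldots,R_n^*$ that witnesses sufficiency and gives no rate to devices that are not ready. Outside $\mathcal E$, set all $R_t^*=0$. Define

$$x(\mathcal R)=\frac1n\sum_{t=1}^n\mathbb E[R_t^*\mid\mathcal R_t=\mathcal R],\qquad R_t=x(\mathcal R_t).\tag{7}$$

By convexity, $x(\mathcal R)\in\mathcal R$. The rule uses only the current slot and the fading law.

**Theorem 2.** *Assume (1), and let the regions be i.i.d. with a known law. Algorithm 1 with rule (7) attains accuracy $C\epsilon$ when it stops, and its expected number of slots is at most $50\,\mathbb ET_N^*$.*

*Proof:* The accuracy follows from Lemmas 1 and 2, so it suffices to bound the length of a round.

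Consider one block of $n$ slots. Let $q^*=\sum_tR_t^*$, $X=\sum_tx(\mathcal R_t)$, and

$$a_k=\mathbb E[\phi(q_k^*)\mid\mathcal E].$$

Then $0<a_k\le1$ and $\sum_ka_k\le4m$. Lemma 3 and Markov's inequality give

$$\Pr(X_k<u\mid\mathcal E)\le4\sqrt{u/v}+a_k(1+mv).$$

For $s\in(0,1]$, take $u=1/(ms)$ and $mv=a_k^{-2/3}s^{-1/3}\ge1$. This yields

$$\Pr(\phi(X_k)>s\mid\mathcal E)\le6(a_k/s)^{1/3}.\tag{8}$$

Let $X'$ be the sum of six independent copies of $X$, each conditioned on $\mathcal E$. The event $\phi(X_k')>s$ requires the same inequality for all six copies. Therefore

$$\mathbb E\phi(X_k')\le\int_0^\infty\min\{1,(216a_k/s)^2\}\,ds=432a_k .$$

It follows that $\mathbb E\Phi(X')\le1728m$, so $\Phi(X')\le Am$ with probability at least $1/2$.

Rule (7) serves only devices with $\tau_k<n$, and all of them are ready after the first $n$ slots of a round. Divide the subsequent slots into blocks of length $n$, and collect the sufficient blocks into batches of six. Each batch ends the round with probability at least $1/2$, independently of the others. The expected number of blocks is thus at most $2\cdot6\cdot2=24$, and a round takes at most $25n$ slots on average.

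By the minimality of $n$, we have $\mathbb ET_1^*\ge n/2$. The clairvoyant round lengths are i.i.d., so $\mathbb ET_N^*=N\,\mathbb ET_1^*\ge Nn/2$. ∎

Together with Theorem 1(ii), this shows that perfect channel prediction gains only constant factors in time and accuracy. No assumption is made on the marginal fading laws or on the dependence among devices within a slot.### B. Allocation under Arbitrary Fading

Without a statistical model, we use the convex program

$$R_t\in\arg\min\big\{\Phi(q+R):\ R\in\mathcal R_t,\ R_k=0\text{ if }k\text{ is not ready}\big\}.\tag{9}$$

Define $\Lambda=\lceil\log_2\log_2(G/\epsilon)\rceil$.

**Lemma 4.** *Suppose that a round using (9) contains a sufficient interval. Let $\Phi_0$ and $\Phi_1$ be the potentials before and after this interval. Then $\Phi_1^2\le4m\Phi_0$.*

*Proof:* Let $R_t^*$ and $q^*$ witness sufficiency, with no rate given to devices that are not ready. Our round started no later than the interval, so $R_t^*$ is feasible in (9).

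Write $q^t$ for our state after slot $t$, and $\phi_k$ for the value of $\phi(q_k)$ at the end of the interval. Convexity, first-order optimality, and monotonicity give, in this order,

$$\Phi(q^{t-1})-\Phi(q^t)\ge\sum_km\phi(q_k^t)^2R_{t,k}\ge\sum_km\phi(q_k^t)^2R^*_{t,k}\ge\sum_km\phi_k^2R^*_{t,k}.$$

Sum over $t$ and use $mq_k^*=1/\phi(q_k^*)-1$. The Cauchy–Schwarz inequality yields

$$\Phi_0-\Phi_1\ge\sum_k\frac{\phi_k^2}{\phi(q_k^*)}-\sum_k\phi_k^2\ge\frac{\Phi_1^2}{4m}-\Phi_1 .\qquad∎$$

**Theorem 3.** *Under (1), Algorithm 1 with rule (9) attains accuracy $C\epsilon$ by slot $T^*_{\Lambda N}$ on every trace.*

*Proof:* A round starts with $\Phi=K$. By Lemma 4, after $\Lambda$ sufficient intervals its potential is at most

$$4m\big(K/(4m)\big)^{2^{-\Lambda}}\le8m .$$

By induction, round $i$ ends by slot $T^*_{\Lambda i}$. Lemmas 1 and 2 complete the proof. ∎

Thus, in the dimension range of Theorem 1, suppose that some clairvoyant protocol attains $c\epsilon$ for the gap $\Lambda\Delta$ by a given deadline. Then the greedy protocol attains $C\epsilon$ for the gap $\Delta$ by the same deadline.

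## V. Lower Bounds for Causal Protocols

### A. Arbitrary Fading

The factor $\Lambda$ is necessary even if the causal protocol is allowed any constant-factor relaxation of the accuracy.

**Theorem 4.** *Fix an integer $\lambda\ge1$. Assume (1), $N\ge8\lambda^2$, $\tau_k=0$ for all $k$, and (2) with $T=\Lambda N$. Let $G/\epsilon$ be sufficiently large in terms of $\lambda$. For every causal protocol, there are a time-division trace, an integer $N'\ge c\Lambda N/\lambda^2$, and a slot $T\ge T^*_{N'}$ such that the protocol does not attain accuracy $c\lambda\epsilon$ by slot $T$.*

*Proof:* See Appendix C. ∎

On this trace, Theorem 1(i) lets a clairvoyant protocol handle a gap of order $\Lambda\Delta$ by the same deadline. Theorems 3 and 4 therefore identify the price of causality as $\Theta(\log\log(G/\epsilon))$.

### B. Independent Fading at High Accuracy

When $\epsilon$ is of order $G/K$, even one missing device can prevent progress. In this regime the conclusion of Theorem 2 fails.

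**Theorem 5.** *Fix $\delta\in(0,1]$, and let $K$ be sufficiently large. Set $\epsilon=G/K$ and $\Delta=N\epsilon^2/L$ with $N\ge20$. Suppose that gradients are exact and $\tau_k=0$ for all $k$. There is a time-division uplink, with efficiencies i.i.d. across slots and devices, such that:*

*(i) A clairvoyant protocol attains accuracy $\delta\epsilon$ in at most $CN/\delta^2$ slots on average.*

*(ii) For some $T\ge cN\log\log K$, if (2) holds, every causal protocol fails to attain accuracy $c\epsilon$ by slot $T$ on a set of traces of probability at least $1/2$.*

*Proof:* See Appendix C. ∎

The proof also explains the role of adaptive bit widths. On this uplink, collecting one prescribed payload from every device takes $O(1)$ slots with foresight and $\Omega(\log\log K)$ slots without it. The constant factor in Theorem 2 relies on letting unlucky devices finish with fewer bits.

## VI. Conclusion

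We compared causal and clairvoyant protocols for high-dimensional nonconvex FL over a shared uplink. For $G/\sqrt K\le\epsilon\le cG$, the price of causality is constant under i.i.d. fading and $\Theta(\log\log(G/\epsilon))$ under arbitrary fading. For $\epsilon$ of order $G/K$, it is unbounded even under independent fading.

These are order results. The constants are large and unoptimized, and rule (7) may be expensive to compute. The exact price for $\epsilon<G/\sqrt K$ remains open. We have also not treated guarantees that hold only on average over the fading.

## Appendix A: From Learning to Successive Stages

Put $D=\lfloor J/2\rfloor$, $r=24$, and $\rho=2^{26}$. A ball of radius $r$ in $\mathbb R^D$ has volume at most $(2\pi er^2/D)^{D/2}$.

A *stage of width $s\le K$* consists of the following:

- A set $\mathcal O$ of at least $K/4$ devices, called *guards*.
- Jointly Gaussian *shares* $v_k\sim\mathcal N(0,\sigma_k^2I_D/D)$ with $\sigma_k\le2\rho K/s$. Their average $\kappa$, called the *key*, has law $\mathcal N(0,\rho^2I_D/D)$.
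- A rule that ends the stage, based on the trace and the bits sent so far.

When a stage starts in slot $a$, device $k$ receives $v_k$. Its bits may depend on $v_k$ from slot $a+\tau_k$ onward. A guard's *guess* in slot $t$ is any point computed from its share and the bits sent before that slot.

The stage is *secure* if, for every strategy and each such guess, the probability that $t$ belongs to the stage and the guess is within distance $r$ of $\kappa$ is at most $2K2^{-D}$.

**Lemma 5.** *Consider $N$ independent secure stages of width $s$, played successively from slot 1. The trace may be fixed, or random and independent of the shares. Assume (2). Every learning protocol induces a strategy for the stages, which is causal if the protocol is causal. Let $p$ be the probability that slot $T$ belongs to one of the $N$ stages under this strategy.*

*There is a random instance with exact gradients such that, with probability at least $p-1/8$, it obeys Assumptions 1 and 2 with gap $N(Gs/K)^2/L$, and the output after slot $T$ satisfies $\|\nabla F(\hat w)\|\ge cGs/K$.*

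*Proof:*

*1) Construction.* Write $w=(y,z)\in\mathbb R^{J-D}\times\mathbb R^D$. Draw a uniformly random orthonormal family $u_0,\ldots,u_N$, and put $y_j=\langle u_j,y\rangle$.

Let $V_k$ be the matrix whose $N$ columns are the shares of device $k$. The columns of $V=K^{-1}\sum_kV_k$ are the keys $\kappa_j$. Set $o_{jk}=K/|\mathcal O_j|$ for the guards of stage $j$, and $o_{jk}=0$ otherwise.

Let $\ell=4000\rho^2$. Fix three smooth functions with bounded first and second derivatives:

- $\theta$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and has $\theta'\le3$.
- $f$ is nondecreasing, takes values in $[0,4]$, and has $f'=1$ on $[-1,1]$.
- $h(0)=0$ and $-1\le h'\le0$. Moreover, $h'=0$ on $[-1/2,1/2]\cup[\ell+1,\infty)$, and $h'=-1$ on $(-\infty,-1]\cup[1,\ell]$.

The map $\psi_\omega(x)=(1-\theta(\|x\|/\omega))x$ is the identity for $\|x\|\le\omega/2$. Its norm is at most $\omega$, and its Jacobian has norm at most $4$. For $1\le j\le N$, define

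$$\chi_j(y)=\theta(y_{j-1}/\ell)\big(1-\theta(y_j/\ell)\big),\qquad \gamma_j(z)=1-\theta(\|z-\kappa_j\|/r).$$

Set

$$\begin{aligned}H_k={}&\sum_{j=0}^Nh(y_j)-f(y_0)-\sum_{j=1}^Nf(y_{j-1})\theta(y_j)\\&-\sum_{j=1}^No_{jk}f(y_j)\gamma_j(z)-\big\langle V_k\psi_2(\chi(y)),\psi_{20\rho}(z)\big\rangle,\end{aligned}\tag{10}$$

$$F_k=\tfrac12\|z\|^2+\tfrac12(\|y\|-Y)_+^2+\big(1-\theta(\|y\|/(4Y))\big)H_k ,$$

where $Y=C_0N$ and $C_0$ is a sufficiently large absolute constant. We call the last term of (10) the *hint*, and the terms containing $\gamma_j$ the *gates*. The averaged hint pulls $z$ toward the current key, whose gate then reveals the next direction.

*2) Regularity.* The singular values of a $D\times N$ standard Gaussian matrix lie in $\sqrt D\pm(\sqrt N+t)$ with probability at least $1-2e^{-t^2/2}$ [18]. By (2), with probability at least $15/16$, all singular values of $V$ lie in $[3\rho/4,2\rho]$ and $\|V_k\|\le4\rho K/s$ for every $k$. Assume this event in Steps 2 and 3.

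The keys are more than $\rho$ apart, so the gates have disjoint supports. Let $H=K^{-1}\sum_kH_k$. The first line of (10) has a tridiagonal Hessian with bounded entries in the variables $y_j$. At most one gate is active at any point. The maps $\psi_2\circ\chi$ and $\psi_{20\rho}$ have bounded values and bounded first and second derivatives in operator norm. Hence

$$\|\nabla^2H\|\le C,\qquad\|\nabla H\|\le C\sqrt N,\qquad-CN\le H\le C(N+\sqrt N\|y\|).$$

The cutoff multiplying $H$ has derivatives of orders $1/Y$ and $1/Y^2$, and it vanishes for $\|y\|\ge4Y$. Also, $H_k-H$ involves only gates and hints, so its value and gradient are bounded by $CK/s$.

Thus, for an absolute constant $C_1$, the function $F$ is $C_1$-smooth, has gap at most $C_1N$, and satisfies $\|\nabla F_k-\nabla F\|\le C_1K/s$.

*3) Stationary points.* We claim that $\|\nabla F(w)\|\le1/4$ implies $\|y\|<2Y$ and $|y_N|\ge1$.

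The last term of $F$ has gradient at most $C\sqrt N$, uniformly in $C_0\ge1$. Therefore $\|y\|\le Y+C\sqrt N<2Y$, and the cutoff equals one near $w$.

If $y_j\le\ell$, the radial penalty contributes at most $C\sqrt N\ell/Y\le1/4$ to the derivative along $u_j$. The Jacobian of $\chi$ has norm at most $6/\ell$, so the hint contributes at most

$$2\rho\cdot4\cdot\frac6\ell\cdot20\rho\le\frac14 .$$

All other terms of $H$ are nonincreasing in $y_j$. Consequently, when $y_j\le\ell$, none of them can have derivative $-1$, since the derivative of $F$ would then be at most $-1/2$. We apply this observation three times:

- By $h(y_j)$, each $y_j$ lies in $(-1,1)$ or exceeds $\ell$.
- By $-f(y_0)$, we have $y_0>\ell$.
- By $-f(y_j)\theta(y_{j+1})$, if $|y_j|<1$ then $|y_{j+1}|<1$.

Suppose that $|y_N|<1$, and let $j$ be the first index with $|y_j|<1$. Then $\chi(y)$ is the $j$-th standard basis vector. The gates have $z$-gradient at most $4\cdot3/r=1/2$, so

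$$\|z-\nabla\psi_{20\rho}(z)^{\mathsf T}\kappa_j\|\le3/4 .$$

It follows that $\|z\|\le8\rho+1<10\rho$. The Jacobian is therefore the identity, and $\|z-\kappa_j\|\le3/4$. Gate $j$ now has derivative $-1$ along $u_j$, a contradiction. This proves the claim.

*4) Hiding future stages.* Define $F_k^{(j)}$ by deleting gates $j,\ldots,N$ from (10) and replacing $y_j,\ldots,y_N$ there by zero. This function depends only on $u_0,\ldots,u_{j-1}$, the earlier stages, and the share of device $k$ in stage $j$.

In the *ideal run*, evaluations started during stage $j$ are answered by $F_k^{(j)}$. Once the earlier information is made public, this run is a valid strategy for each stage. It is the strategy in the statement.

Call an evaluation by device $k$ in stage $j$ *safe* if $\|y\|>4Y$, or if both of the following hold:

- $|y_i|<1/2$ for all $i\ge j$.
- $\|z-\kappa_i\|>r$ for all $i>j$, and also for $i=j$ when $k\in\mathcal O_j$.

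At a safe point, $\nabla F_k=\nabla F_k^{(j)}$.

Given $u_0,\ldots,u_{i-1}$, the ideal run through stage $i$ is independent of $u_i$. By the spherical cap bound, any one of its points with $\|y\|\le4Y$ has $|y_i|\ge1/2$ with probability at most

$$2\exp\big(-(D-N)/(128Y^2)\big).$$

The same bound applies to the output with $i=N$.

The run before stage $i$ is independent of $\kappa_i$. Each of its points therefore has $z$ within distance $r$ of $\kappa_i$ with probability at most $(er^2/\rho^2)^{D/2}\le2^{-D}$. Security covers the guards' evaluations during stage $i$.

There are at most $KQT$ evaluations. By (2) and a union bound, all of the preceding bad events together have probability at most $1/16$. If none occurs and slot $T$ belongs to one of the stages, the real and ideal runs coincide through slot $T$. Step 3 then gives $\|\nabla F(\hat w)\|>1/4$.

Finally, put $\eta=Gs/(C_1K)$ and replace $F_k(w)$ by

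$$\frac{\eta^2C_1}{L}F_k\Big(\frac{Lw}{\eta C_1}\Big).$$

This gives smoothness $L$, deviation $G$, the stated gap, and gradient norm greater than $\eta/4$. ∎

## Appendix B: Proof of Theorem 1(ii)

We turn an insufficient interval into a secure stage. For a set $\mathcal G$ of devices, write $q(\mathcal G)=\sum_{k\in\mathcal G}q_k$.

**Lemma 6.** *Assume (1). Let $\mathcal Q\subset\mathbb R_+^K$ be nonempty, compact, and convex, with $\min_{\mathcal Q}\Phi>4m$. There are disjoint groups $\mathcal G_i$, covering at most $3K/4$ devices, and numbers $\alpha_i>0$ such that*

$$\sum_i\alpha_i^2=1,\qquad\alpha_i\le\frac{\sqrt2\,|\mathcal G_i|}{m},\qquad\sum_i\alpha_i^2q(\mathcal G_i)\le8\quad\text{for all }q\in\mathcal Q .$$

*Proof:* Let $q^\circ$ minimize $\Phi$. Put $\Phi^\circ=\Phi(q^\circ)$, $\phi_k=\phi(q_k^\circ)$, and $p_k=m\phi_k^2/\Phi^\circ$. First-order optimality and $m\phi_kq_k^\circ\le1$ give

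$$\sum_kp_kq_k\le\sum_kp_kq_k^\circ\le1\qquad(q\in\mathcal Q).$$

Call $\phi_k$ the mass of device $k$. Discard the devices with $m\phi_k<1/2$. Their total mass is at most $K/(2m)\le\Phi^\circ/8$.

Sort the remaining devices by decreasing mass, and cut them into consecutive blocks. A block beginning with device $k$ has $\lceil m\phi_k\rceil\le\min\{m,2m\phi_k\}$ members, except that the last block may be shorter. For every block $\mathcal G_i$ other than the last, let $\pi_i=\min_{k\in\mathcal G_i}p_k$. Then

$$\pi_i\le\frac{|\mathcal G_i|^2}{m\Phi^\circ}\le\frac{|\mathcal G_i|^2}{4m^2}.$$

The first block has mass at most $m\le\Phi^\circ/4$. If block $i+1$ begins with device $k$, its mass is at most $2m\phi_k^2\le2\Phi^\circ\pi_i$. Consequently, $\sum_i\pi_i\ge5/16$.

Split these blocks into two families, each covering at most $K/2+m\le3K/4$ devices. One family has total weight $\pi_*=\sum\pi_i\ge1/8$. Keep that family and set $\alpha_i^2=\pi_i/\pi_*$. ∎

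Let $[a,b]$ be one of the clairvoyant rounds, truncated at $T$ if necessary. By minimality, $[a,b-1]$ is insufficient. This includes the case $a=b$, where the feasible set is $\{0\}$. Apply Lemma 6 to $\mathcal Q[a,b-1]$.

Draw independent $\xi_i\sim\mathcal N(0,I_D/D)$. Give each member of $\mathcal G_i$ the share $K\rho\alpha_i\xi_i/|\mathcal G_i|$. All other devices are guards and have share zero. This defines a stage of width $m$, ending in slot $b$, with key

$$\kappa=\rho\sum_i\alpha_i\xi_i .$$

To prove security, fix the protocol's randomness. Let $\Pi$ be the transcript of slots $a,\ldots,b-1$. It determines every guess made by a guard during the stage.

Let $B_i(\Pi)$ count the bits sent by members $k$ of $\mathcal G_i$ from slot $a+\tau_k$ onward. Only these bits can depend directly on $\xi_i$. Lemma 6 and (2) give

$$\sum_i\alpha_i^2B_i(\Pi)\le8J+K\le17D.\tag{11}$$

Earlier bits determine the next speaker. Hence the inputs that produce a given transcript $\varpi$ form a product set $\prod_iE_i(\varpi)$.

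Fix the inputs of all groups other than $i$. The reachable transcripts form a binary tree that branches only at the bits counted by $B_i$. Kraft's inequality gives $\sum_\varpi2^{-B_i(\varpi)}\le1$ over these transcripts. Thus the transcripts violating

$$\Pr\big(\xi_i\in E_i(\varpi)\big)\ge2^{-B_i(\varpi)-D}\tag{12}$$

have total probability at most $2^{-D}$. Except with probability $K2^{-D}$, the realized transcript satisfies (12) for every $i$.

Condition on such a transcript. The $\xi_i$ remain independent, with densities bounded by $2^{B_i+D}(D/(2\pi))^{D/2}$.

Write $M(Z)$ for the essential supremum of the density of $Z$. The inequality of Bobkov and Chistyakov [19], also stated in [20, Theorem 1.2], asserts that independent random vectors in $\mathbb R^D$ satisfy

$$M\Big(\sum_iZ_i\Big)^{-2/D}\ge\frac1e\sum_iM(Z_i)^{-2/D}.$$

With Jensen's inequality and (11), it yields

$$M(\kappa)^{-2/D}\ge\frac{2\pi\rho^2}{eD}\sum_i\alpha_i^24^{-1-B_i/D}\ge\frac{2\pi\rho^2}{eD}\,4^{-18}.$$

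Any ball of radius $r$ therefore contains $\kappa$ with conditional probability at most $(e2^{18}r/\rho)^D\le2^{-D}$. The stage is secure.

If $T\le T_N^*$, at most $N$ such stages cover slots $1,\ldots,T$. Pad the list with one-slot stages if necessary. Lemma 5 applies with $p=1$, and averaging over the instance proves the theorem. ∎

## Appendix C: Proofs of Theorems 4 and 5

For these theorems, the instance must not disclose the future channel. We therefore use stages whose shares do not depend on the trace.

Fix $g\ge1$ disjoint groups of $s$ devices, with $gs\le K/2$. All remaining devices are guards. Draw independent $\xi_i\sim\mathcal N(0,I_D/D)$ and $\kappa\sim\mathcal N(0,\rho^2I_D/D)$. Each member of group $i$ receives $(K/s)\rho\xi_i$, and each guard receives

$$\frac K{|\mathcal O|}\Big(\kappa-\rho\sum_i\xi_i\Big).$$

The stage ends in the first slot by which every group has sent more than $J$ bits since the stage began. We call it a *sweep*.

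**Lemma 7.** *A sweep is a secure stage of width $s$.*

*Proof:* The shares average to $\kappa$, and their variances are admissible because $g+1\le K/s$.

If slot $t$ belongs to the sweep, some group $i$ has sent at most $J$ bits in the sweep before that slot. Fix $i$. Condition on the trace, the protocol's randomness, the guards' share, and all $\xi_{i'}$ with $i'\ne i$. This reveals $\kappa-\rho\xi_i$, so $\kappa$ remains Gaussian with covariance $\rho^2I_D/(2D)$.

On the event under consideration, a guess is determined by the at most $J$ bits of group $i$. It has fewer than $2^{J+1}$ possible values. Its success probability is thus at most

$$2^{J+1}(2er^2/\rho^2)^{D/2}\le2^{-D}.$$

A union bound over $i$ completes the proof. ∎

*Proof of Theorem 4:* Set $s=\lambda m$ and $\Gamma=K/m$. Let $M$ be the largest integer with

$$(8\lambda^2M)^{3^M}\le\Gamma/(2\lambda).$$

For sufficiently large $\Gamma$, we have $c\Lambda\le M\le\Lambda$. Put $g_i=(8\lambda^2M)^{3^{M-i}}$, and use sweeps with $g_0$ groups.

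The trace consists of independent periods of $2M$ slots. In each period, let $\mathcal D_0$ be the set of all groups. For $i=1,\ldots,M$, draw $\mathcal D_i$ uniformly among the $g_i$-element subsets of $\mathcal D_{i-1}$. The efficiencies are as follows:

- In slot $2i-1$, every device has efficiency $\lambda^2g_i^2$.
- In slot $2i$, the devices in the groups of $\mathcal D_i$ have efficiency zero. All others have efficiency $K$.

A clairvoyant scheduler divides slot $2i-1$ equally among the devices of $\mathcal D_i$. Each receives $\lambda g_i/m$ bits per weight, so together they contribute at most $m$ to $\Phi$. In slot $2i$, every other device receives one bit per weight, and these devices contribute at most $K/m\le m$. Thus each period contains $M$ disjoint sufficient intervals.

Now consider a causal strategy, and choose a group uniformly from $\mathcal D_M$. Given the information available in slot $2i-1$, this group is uniform in $\mathcal D_{i-1}$. It receives nothing in the even slots. Its expected total rate during the period is therefore at most

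$$\sum_{i=1}^M\frac{\lambda^2g_i^2}{g_{i-1}}=\sum_{i=1}^M\frac{\lambda^2}{g_i}\le\frac1{4M}.$$

Except with probability $1/(2M)$, its total rate is at most $1/2$, and it sends at most $J/2+s\le J$ bits. In that case no sweep can both start and end within the period, so at most one sweep ends there. In any case, at most $2M$ sweeps end in a period. Hence the expected number is at most two.

Take $N_1=\lfloor N/\lambda^2\rfloor$ stages and $P=\lfloor N_1/4\rfloor$ periods. Set $T=2MP\le\Lambda N$ and $N'=MP$. Then $N'\ge c\Lambda N/\lambda^2$, and $T\ge T^*_{N'}$ on every such trace.

By Markov's inequality, fewer than $N_1$ sweeps end by slot $T$ with probability at least $1/2$. Lemmas 5 and 7 give instances of gap at most $\Delta$ on which the output has gradient norm at least $c\lambda\epsilon$ with probability at least $3/8$. Averaging provides the required trace and instance. ∎

*Proof of Theorem 5:* Let $b=1+\lceil\log_2(1+80K/\delta)\rceil$, and set

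$$e_{t,k}=8Kb\,U_{t,k}^{3/2},$$

where the $U_{t,k}$ are independent and uniform on $[0,1]$.

*1) Clairvoyant protocol.* Consider two slots, and serve each device in the better one. The expected total time share needed to deliver $b$ bits per weight from every device is

$$\frac18\,\mathbb E\max(U,U')^{-3/2}=\frac12 .$$

The pair of slots therefore suffices with probability at least $1/2$, and a round takes at most four slots on average.

Put $\beta=\delta\epsilon/10$. The ball of radius $4G$ has a $\beta$-net with at most $(1+8G/\beta)^J$ points. Each device can thus describe its clipped gradient within distance $\beta$. Lemma 1, with $\lceil100N/\delta^2\rceil$ rounds, proves (i).

*2) Causal protocols.* Use sweeps with $s=1$ and $g=\lfloor K/2\rfloor$. Define

$$M=\lfloor\tfrac12\log_3\log_2K\rfloor,\qquad p_0=\tfrac13,\qquad p_{t+1}=\frac{p_t^3}{(128Mb)^2}.$$

Since $3^M\le\sqrt{\log_2K}$, for sufficiently large $K$ we have

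$$p_M\ge(384Mb)^{-3^M}\ge K^{-1/2}.$$

Let $W_t$ be the set of non-guards whose total rate in the first $t$ slots of a sweep is at most $t/(2M)$. Initially $|W_0|\ge p_0K$.

Suppose that $|W_t|\ge p_tK$ for some $t<M$, and put $u=(p_t/(64Mb))^2$. The next efficiencies are independent of $W_t$, and $p_tKu=4p_{t+1}K\ge4\sqrt K$. By Chernoff's bound, except with probability $e^{-\sqrt K/2}$, at least $p_tKu/2$ members of $W_t$ have $U\le u$ in the next slot.

Each of these devices has efficiency at most $8Kbu^{3/2}$. Hence at most

$$16MKbu^{3/2}=p_tKu/4$$

of them can receive a rate above $1/(2M)$. It follows that $|W_{t+1}|\ge p_tKu/4=p_{t+1}K$.

Conditionally on the past, $W_M$ is therefore nonempty with probability at least $1/2$. A device in $W_M$ has sent at most $J/2+1\le J$ bits, so in that case the sweep lasts more than $M$ slots.

Set $T=\lfloor NM/4\rfloor$. By comparison with a binomial variable and Hoeffding's inequality, $N$ sweeps end by slot $T$ with probability at most $e^{-N/8}\le1/8$.

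Lemma 5 now gives an admissible instance and gradient norm at least $c\epsilon$ with overall probability at least $3/4$. On a set of traces of probability at least $1/2$, the conditional probability of this event is at least $1/2$. Averaging over the instance on each such trace proves (ii). ∎

## References

[1] X. Li, Y. Gao, F. Liang, and C. F. Chiasserini, "Adaptive quantization and device scheduling for asynchronous federated learning over resource-constrained wireless networks," *IEEE Trans. Mobile Comput.*, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] J. Nguyen *et al.*, "Federated learning with buffered asynchronous aggregation," in *Proc. AISTATS*, 2022.

[4] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

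[5] Z. Chen, W. Yi, H. Shin, and A. Nallanathan, "Adaptive semi-asynchronous federated learning over wireless networks," *IEEE Trans. Commun.*, vol. 73, no. 1, pp. 394–409, 2025.

[6] J. Yan, T. Chen, Y. Sun, S. Zhou, and Z. Niu, "FedPGT: Progressive gradient transmission for vehicular federated learning over time-varying channels," 2026, arXiv:2609.18089.

[7] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," 2024, arXiv:2402.04785.

[8] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," 2024, arXiv:2408.04929.

[9] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," 2025, arXiv:2506.23836.

[10] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," in *Proc. IEEE ISIT*, 2020.

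[11] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[12] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, and V. Verdugo, "The competition complexity of prophet inequalities," in *Proc. ACM EC*, 2024.

[13] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Oper. Res.*, vol. 53, no. 1, 2005.

[14] N. R. Devanur and K. Jain, "Online matching with concave returns," in *Proc. ACM STOC*, 2012.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[16] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," 2026, arXiv:2609.00045.

[17] K. Knudson, R. Saab, and R. Ward, "One-bit compressive sensing with norm estimation," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

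[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

[19] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, 2014.

[20] M. Madiman, J. Melbourne, and P. Xu, "Rogozin's convolution inequality for locally compact groups," 2017, arXiv:1705.00642.
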